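\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{OPT}}
\DeclareMathOperator*{\Ex}{\mathsf{Ex}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Learning Where to Interview:\\ A Square-Root Law for Optimal Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm has $k$ openings in $d$ departments, and each department conducts its own interviews.
Candidates are drawn independently from an unknown distribution.
When a candidate arrives, the firm must decide at once which departments will see her.
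It wants all but an $\eps$ fraction of the pairs in the \emph{exact} maximum-value assignment to have met for an interview.
Sending each promising candidate to every department takes about $kd$ interviews.

We show that, after a constant number of past seasons, $\widetilde O(k+d^{1+\gamma}\sqrt k)$ interviews suffice, for any fixed $\eps,\gamma>0$.
The values may have any structure, and their precision enters the bound only through the number of bits.
Conversely, $\Omega(k+d\sqrt k)$ interviews are needed even when the distribution is known.
With one opening per department, the answer is therefore $k^{1/2+o(1)}$ interviews per opening: no assignment problem is much harder to predict than sorting.
Past data is essential, since without it the exponent $1/2$ is replaced by one that tends to $1$ as $\eps\to0$.

The proof combines sample compression, a transportation inequality, and the monotonicity of optimal prices.
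\end{abstract}

\section{Introduction}

In many assignment problems a pair has to be prepared before it can be matched.
A hospital interviews a doctor, a donor is tested against a patient, or a job's data is copied to a machine.
Preparation is costly, and it often starts before the rest of the instance is known.
The planner can, however, consult earlier instances of the same problem.

\citet{cohen2019} introduced a model of this situation.
A firm has $k$ openings in $d$ departments, and $n$ candidates arrive independently from an unknown distribution.
Each is retained or rejected on arrival, and the retained candidates should contain the optimal assignment.
They showed that, with one past season for training, it is enough to retain about $k$ candidates, up to logarithmic factors.
Their cost is the number of candidates retained, which suits their regime $d\ll k$.
When there are many departments and each holds its own interviews, the cost is the number of candidate--department \emph{pairs}, and their bound becomes about $kd$.
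To do better, the firm must predict where a candidate will be placed, and not only whether she will be hired.

It is not clear that this is possible.
One late arrival can move a candidate in every department, along an augmenting path.
Also, when $d=k$ the optimum is governed by $k$ prices, and a season has only $k$ hires from which to learn them.
A simple example shows what one can hope for.
If the best candidate goes to the best department, the second best to the second, and so on, then a placement is a rank.
Ranks fluctuate by about $\sqrt k$, so a typical hire needs about $\sqrt k$ interviews.

We prove that this example is essentially the worst one.
For every distribution over value vectors of reasonable precision, lists of about $1+d/\sqrt k$ departments capture all but $\eps k$ pairs of the optimal assignment.
The lists can be learned in polynomial time from a number of seasons that does not depend on $n$, $k$ or $d$.
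Three lower bounds accompany this result: the list length is nearly optimal, training cannot be omitted, and $\eps$ cannot be set to zero.

The algorithm compares past seasons with each other.
It extracts approximate prices from each season, and for every two seasons it sorts the departments by the \emph{difference} of their prices.
We show that a new candidate is usually placed either in a department that some past season recommends, or in a short and predictable stretch of one of these orders.
Recursing on the stretches yields the exponent $1/2$.

\paragraph{Related work.}
Besides \citet{cohen2019}, shortlists in online selection were studied by \citet{ezra2018} and \citet{agrawal2019}, who also count retained items.

The closest work that counts pairs is by \citet{ahmadian2026a,ahmadian2026b}.
For a known distribution, they show that lists of length $L$ preserve the size of a maximum matching up to a relative loss of $O(1/\sqrt L)$, and that this is nearly tight.
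Work on stochastic matching has similar guarantees for independent edges \citep{behnezhad2020,behnezhad2026}.
These results preserve the \emph{value} of the optimum, and they do so by replacing its unlikely pairs with other pairs.
They do not predict the optimal assignment, which may share almost no pair with an assignment of nearly the same value.

The location of the optimal pairs is understood in particular models, such as independent uniform costs \citep{frieze2007} and uniform points in the square \citep{ajtai1984}.
\citet{pooladian2023} estimate optimal transport maps onto a fixed finite set under the quadratic cost, and \citet{hsu2016} show that equilibrium prices generalize when each good is in large supply.
A square root also appears in the communication bounds of \citet{ashlagi2020}, which concern stable matching with separable preferences.
We know of no earlier $o(k^2)$ bound for our problem with general values and $d=k$.

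Our thresholds are built in the manner of the fingerprints of \citet{kleitman1982}, and we use them as a sample compression scheme \citep{littlestone1986}.
The coupling in Section~\ref{sec:coupling} is an application of an inequality of \citet{marton1996}.
The lower bound without training uses moment matching, as in the estimation of unseen species \citep{orlitsky2016}.
Its parity construction resembles that of \citet{assadi2021}.

\section{Model and Results}\label{sec:model}

There are $d$ departments.
Department $j$ has $k_j\ge1$ openings, and $k=\sum_jk_j$.
A candidate $c$ has a value $v_j(c)\in[0,1]$ for each department $j$ that she fits, and $v_j(c)=-\infty$ for the others.
We write $\emptyset$ for not being hired, with $v_\emptyset(c)=0$.
A \emph{season} is a sequence $C=(c_1,\dots,c_n)\sim D^n$, where $n\ge k$.
An assignment places each candidate in at most one department, and at most $k_j$ candidates in department $j$.
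We denote the assignment of maximum total value by $\opt(C)$.
This is the model of \citet{cohen2019}, with vacancies in place of their dummy items.

\paragraph{Ties and precision.}
For $\phi\ge1$, call $D$ \emph{$\phi$-smooth} if for all distinct $j,j'\in\{\emptyset,1,\dots,d\}$ and every interval $J$,
\[
\Pr_{c\sim D}\bigl[v_j(c),v_{j'}(c)\text{ are finite and }v_j(c)-v_{j'}(c)\in J\bigr]\le\phi\,|J|.
\]
This makes the optimum unique almost surely.
Our bounds depend on $\phi$ only through
\[
\ell=\log_2(2n\phi).
\]
Any distribution over $b$-bit values is covered once ties are broken at random.
Indeed, add independent uniform noise from $[0,2^{-b}/k)$ to each value and halve the result.
The new optimum is optimal for the original values, and $\ell=O(b+\log n)$.

\paragraph{Problem definition.}
An algorithm knows $n$, $\phi$ and the $k_j$, and may receive independent training seasons.
It then sees the candidates of a fresh season $C$ one at a time, and irrevocably gives each a list of departments.
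Every entry of a list is an \emph{interview}.
A \emph{miss} is a pair $(c,j)\in\opt(C)$ such that $j$ is not on the list of $c$.

\subsection{Results}

\subsubsection{Interviewing with training}

\begin{theorem}[Square-root law]\label{thm:main}
For all $\eps,\gamma\in(0,1)$ there are a constant $B=(2/\eps)^{O(1/\gamma^2)}$ and a polynomial-time algorithm that uses at most $B$ training seasons, such that for every $\phi$-smooth distribution:
\begin{itemize}
\item The expected number of misses is at most $\eps k$.
\item The expected number of interviews is at most $B\bigl(k+d^{1+\gamma}\sqrt k\,\ell^2\bigr)$.
\end{itemize}
The list of a candidate depends only on her own values and on the training seasons.
\end{theorem}

For fixed $\eps$, the choice $\gamma=(\log d)^{-1/3}$ makes $Bd^\gamma=d^{o(1)}$.
Up to this factor and $\ell^2$, the bound cannot be improved, even with full knowledge of $D$.

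\begin{theorem}\label{thm:lower}
Let $n\ge k\ge2$ and $k_1=\dots=k_d$.
There is a $d$-smooth distribution on which every online algorithm with at most $k/48$ expected misses schedules $\Omega(k+d\sqrt k)$ interviews in expectation.
\end{theorem}

Thus a constant number of interviews per opening suffices up to roughly $\sqrt k$ departments, and not beyond.
Theorem~\ref{thm:main} also has a consequence that does not mention algorithms.
Let $P(c,j)$ be the probability that $c$ is placed in $j$ when she joins $n-1$ fresh candidates.

\begin{corollary}\label{cor:structure}
Fix $\gamma\in(0,1)$ and let $k\to\infty$ with $\ell=k^{o(1)}$.
In expectation, all but $o(k)$ pairs $(c,j)\in\opt(C)$ satisfy $P(c,j)\ge k^{-\gamma}\min\{1,\sqrt k/d\}$.
\end{corollary}

\subsubsection{Interviewing without training, or without misses}

When candidates are counted, training saves a logarithmic factor \citep{cohen2019}.
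When interviews are counted, it reduces a nearly quadratic cost to $k^{3/2+o(1)}$.

\begin{theorem}\label{thm:notraining}
For every $\gamma>0$ there is $\eps>0$ such that the following holds for all large $k$, with $d=k$ and $n=k^7$.
If an online algorithm without training has at most $\eps k$ expected misses on every $4k$-smooth distribution, then on one of them it schedules at least $k^{2-\gamma}$ interviews in expectation.
\end{theorem}

Some misses must be allowed, even if $D$ is known.

\begin{theorem}\label{thm:exact}
There is a constant $a>0$ such that for infinitely many $k$ there is a $4$-smooth instance with $d=\Omega(k/\log k)$ and $n=k^7$ on which the following holds.
Every online algorithm that has no misses with probability at least $1-a/\log k$ schedules $\Omega(kd/\log^3k)$ interviews in expectation.
\end{theorem}

We do not know whether Theorem~\ref{thm:main} holds with a single training season, or without the factors $d^\gamma$ and $\ell^2$.

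\section{Screening the Candidates}\label{sec:filter}

The first step reduces the number of candidates under consideration from $n$ to $O(k/\eps)$.
It is a variant of the greedy rule of \citet{cohen2019}.
Take a set $S$ of $\lfloor\eps n/2\rfloor$ training candidates, and let $A_0$ be the set of all $c$ that are hired in $\opt(S\cup\{c\})$.

\begin{lemma}\label{lem:filter}
We have $\Ex[nD(A_0)]\le2k/\eps$.
The expected number of hires of $\opt(C)$ outside $A_0$ is at most $\eps k/2$.
\end{lemma}

\begin{proof}
By symmetry, a fresh $c$ is hired in $S\cup\{c\}$ with probability at most $k/(|S|+1)$.
This gives the first claim.

Adding a candidate changes the unique optimum along at most one alternating path, which starts at the new candidate.
Any other component of the symmetric difference could be used to improve one of the two optima.
So adding candidates never causes a rejected candidate to be hired, and never decreases the number of hires.
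By the first fact, a candidate of $C$ outside $A_0$ is not hired in $C\cup S$.
By both facts, the number of candidates hired in $C$ but not in $C\cup S$ is at most the number of members of $S$ hired in $C\cup S$.
The latter has mean at most $k|S|/n\le\eps k/2$.
\end{proof}

\section{Prices and Thresholds}\label{sec:thresholds}

By linear programming duality, every season has \emph{prices} $p_1,\dots,p_d\ge0$, with $p_\emptyset=0$, that have two properties.
First, $\opt(C)$ gives each $c_i$ an option $j\in\{\emptyset,1,\dots,d\}$ that maximizes $v_j(c_i)-p_j$.
We call this maximum her \emph{utility} $u_i\in[0,1]$.
Second, every department with a positive price is full.
We fix the lexicographically smallest such prices.

\subsection{Nearby seasons}

For two seasons $C,C'$, call an index $i$ \emph{common} if $c_i=c_i'$.
Let $r(C,C')$ be the number of indices that are not common and are hired in at least one of the two seasons.
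Even if $r(C,C')=1$, many candidates may be placed differently.
The next lemma shows that their moves barely overlap when measured by price differences.

\begin{lemma}\label{lem:flux}
Let $p,p'$ be the prices of $C,C'$, and put $\delta(j)=p_j-p'_j$.
Let $j_i,j_i'$ be the placements of index $i$ in the two optima.
Every real number $\lambda$ satisfies $\delta(j_i)<\lambda<\delta(j'_i)$ for at most $r(C,C')$ common indices $i$.
\end{lemma}

\begin{proof}
A common candidate weakly prefers $j_i$ at prices $p$ and $j_i'$ at prices $p'$.
Adding the two inequalities gives $\delta(j_i)\le\delta(j'_i)$.

Suppose $\lambda\ge0$, and let $V=\{j:\delta(j)>\lambda\}$.
These departments have $p_j>0$, so they are full in $\opt(C)$.
Every common candidate placed in $V$ by $\opt(C)$ stays in $V$ in $\opt(C')$.
Hence the number of common candidates that enter $V$ is at most the number of openings in $V$ that $\opt(C)$ gives to indices that are not common.
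This is at most $r(C,C')$.
For $\lambda<0$, exchange the two seasons.
\end{proof}

\subsection{Thresholds determined by a few candidates}

Fix a set $U$ of departments and an integer $L$ with $1\le L\le|U|$.
Put $\tau=1/(\lceil\phi\rceil nd^3)$, so that $\log(1/\tau)=O(\ell)$.

\begin{definition}[Floor and shortlist]\label{def:floor}
Given thresholds $t\in[0,1]^U$, the \emph{surplus} of $c$ at $j\in U$ is $v_j(c)-t_j$.
Her \emph{floor} and her \emph{shortlist} are
\[
w_t(c)=\max\{0,\ (\text{her $L$th largest surplus})-\tau\},\qquad
\Lambda_t(c)=\{j\in U: v_j(c)-t_j>w_t(c)-\tau\}.
\]
\end{definition}

A shortlist has at most $L$ departments unless two finite surpluses are within $2\tau$ of each other.
By smoothness, for every fixed $t$,
\begin{equation}\label{eq:ties}
\Ex_{c\sim D}\bigl[(|\Lambda_t(c)|-L)_+\bigr]\le d\binom d2 4\tau\phi\le\frac2n .
\end{equation}

We want thresholds that are below the prices, and whose floors are below the utilities.
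The prices themselves would do, but they reveal too much about the season.
Let $\bar u_i$ be $u_i$ rounded up to a multiple of $\tau$.

\begin{lemma}\label{lem:fingerprint}
From a season $C$ one can compute a set $I$ of at most $|U|\log_2(k+1)/L$ indices such that the thresholds
\[
t_j=\max\Bigl\{0,\ \max_{i\in I}\bigl(v_j(c_i)-\bar u_i\bigr)\Bigr\},\qquad j\in U,
\]
satisfy $t_j\le p_j$ for every $j\in U$, and $w_t(c_i)\le u_i$ for every hired $i$.
\end{lemma}

\begin{proof}
Call $v_j(c_i)-\bar u_i$ the \emph{bid} of $i$ at $j$.
Every bid at $j$ is at most $p_j$, so $t_j\le p_j$ for any $I$.
Call a hired index \emph{heavy} if its bid exceeds $t_j$ for at least $L$ departments $j\in U$.
If a hired $i$ is not heavy, then her $L$th largest surplus is at most $\bar u_i\le u_i+\tau$, and so $w_t(c_i)\le u_i$.

Start with $I$ empty, and add heavy indices until none remains.
Let $h_j$ be the number of heavy indices whose bid at $j$ exceeds $t_j$.
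The potential $\sum_{j\in U}\log_2(1+h_j)$ is nonnegative and starts at no more than $|U|\log_2(k+1)$.
It suffices to find a heavy index whose addition lowers it by at least $L$.

No $h_j$ ever increases.
Adding the $q$th highest of the $h_j$ bidders at $j$ reduces $1+h_j$ to at most $q$.
Summed over all heavy indices, the decrease in the potential is therefore at least
\[
\sum_{j\in U}\sum_{q=1}^{h_j}\log_2\frac{1+h_j}{q}
=\sum_{j\in U}\log_2\frac{(1+h_j)^{h_j}}{h_j!}\ge\sum_{j\in U}h_j ,
\]
where we used $h!\le((h+1)/2)^h$.
The last sum is at least $L$ times the number of heavy indices.
So we may add the first index that achieves the largest decrease.
\end{proof}

We call $\omega(C)=\bigl(I,(c_i,\bar u_i)_{i\in I}\bigr)$ the \emph{summary} of $C$ on $U$, and $t$ the \emph{thresholds of $C$ on $U$}.
The summary determines the thresholds.

\subsection{Nearby seasons with independent summaries}\label{sec:coupling}

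Since a summary is short, it can be made independent of a season by changing few candidates.
The following lemma is proved in Appendix~\ref{app:coupling}.

\begin{lemma}\label{lem:marton}
There is a joint distribution of two seasons $C,C^*$, each with law $D^n$, such that $C^*$ is independent of $\omega(C)$ and
\[
\Ex\sum_i\Pr[c_i\ne c_i^*\mid C]^2\le H,\qquad
\Ex\sum_i\Pr[c_i\ne c_i^*\mid C^*]^2\le H,
\]
where $H=O(|U|\ell^2/L)$.
\end{lemma}

\begin{lemma}\label{lem:many}
For every $R$ there is a joint distribution of seasons $C^*,C^0,\dots,C^R$, each with law $D^n$, such that:
\begin{enumerate}
\item For each $z\in\{0,\dots,R\}$, the season $C^z$ and the $R$ summaries $\omega(C^x)$, $x\ne z$, are mutually independent.
\item For all $x,y\in\{0,\dots,R\}$, possibly equal, the expected number of indices $i$ that are hired in $C^x$ and have $c^y_i\ne c^*_i$ is at most $\sqrt{kH}$.
\end{enumerate}
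In particular, $\Ex[r(C^x,C^y)]\le4\sqrt{kH}$.
\end{lemma}

\begin{proof}
Draw $C^*$.
Then draw $C^0,\dots,C^R$ independently from the conditional law of $C$ given $C^*$ in Lemma~\ref{lem:marton}.
Given $C^*$ and $C^z$, the other summaries are independent and have their unconditional law.
This proves item 1.

For item 2, condition on $C^x$ if $x=y$, and on $C^*$ otherwise.
In both cases the events ``$i$ is hired in $C^x$'' and ``$c_i^y\ne c_i^*$'' become independent.
Let $\alpha_i$ and $\beta_i$ be their conditional probabilities.
Then $\sum_i\alpha_i^2\le\sum_i\alpha_i\le k$ and $\Ex\sum_i\beta_i^2\le H$, so $\Ex\sum_i\alpha_i\beta_i\le\sqrt{kH}$ by Cauchy--Schwarz.
Finally, if $c^x_i\ne c^y_i$ then one of the two differs from $c^*_i$.
\end{proof}

\section{An Algorithm Based on Comparing Thresholds}\label{sec:alg}

\subsection{One round of refinement}

The procedure \textsc{Refine} receives a set $U$ of departments, a set $A$ of candidates that are \emph{active} in $U$, integers $L,\Delta\ge1$ with $|U|\ge\max\{L,\Delta\}$, and $R\ge2$ training seasons.
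It computes the thresholds $t^1,\dots,t^R$ of these seasons on $U$.
We write $w^x$ and $\Lambda^x$ for the floor and the shortlist under $t^x$.

\begin{enumerate}
\item Each $c\in A$ is interviewed by all departments in $\Lambda^1(c)\cup\dots\cup\Lambda^R(c)$.
\item For each pair $x<y$, give department $j\in U$ the \emph{mark} $t^x_j-t^y_j$.
Sort $U$ by marks, and cut the order into consecutive \emph{blocks} of $2\Delta$ departments (the last may be shorter).
\item For each pair $x<y$ and each $c\in A$, insert her \emph{center} $w^y(c)-w^x(c)$ into the sorted order.
The $\Delta$ departments just before it and the $\Delta$ just after it, as far as they exist, lie in at most two blocks.
Make $c$ active in those blocks.
\end{enumerate}

The blocks depend only on the training seasons, and steps 1 and 3 are carried out when $c$ arrives.
We use one property of step 3, which is unaffected by exchanging $x$ and $y$:
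\begin{equation}\label{eq:window}
\parbox{0.82\textwidth}{If at most $\Delta$ departments have marks within distance $\sigma$ of the center of $c$, then each of them lies in a block in which $c$ is active.}
\end{equation}

For a season $C$, say that a pair $(c_i,j)\in\opt(C)$ is \emph{lost} if $c_i\in A$ and $j\in U$, but $j$ is on none of her $R$ shortlists and in none of the blocks in which she is active.

\begin{proposition}\label{prop:refine}
Fix $U$ and $A$.
If $C$ and the training seasons are independent, then the expected number of lost pairs is at most
\[
\frac{2nD(A)}{R}+O\left(R^2\ell^2\,\frac{|U|}{\Delta}\sqrt{\frac{k|U|}{L}}\right).
\]
\end{proposition}

\begin{proof}
Take $C^*,C^0,\dots,C^R$ from Lemma~\ref{lem:many}, and use superscripts for their prices, utilities and thresholds.
For each $z$, run \textsc{Refine} with $C^z$ as the real season and the other $R$ seasons as training.
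The procedure sees the training seasons only through their summaries.
By item 1 of Lemma~\ref{lem:many}, the number of lost pairs in each of these $R+1$ runs therefore has the same expectation $f$ as with independent seasons.

For an index $i$, let $F_i$ be the set of $z$ such that $c^z_i=c^*_i$ and run $z$ loses the pair of index $i$.
By item 2 of Lemma~\ref{lem:many},
\begin{equation}\label{eq:total}
(R+1)f\le\Ex\sum_i|F_i|+(R+1)\sqrt{kH}.
\end{equation}

For an ordered pair $x\ne y$, put $\delta=p^x-p^y$, and use the marks $t^x_j-t^y_j$.
For an index $i$ common to $C^x$ and $C^y$, let $\kappa_i=w^y(c^x_i)-w^x(c^x_i)$ be her center, and let $j^x,j^y$ be her two placements.
Call $i$ \emph{bad} for $(x,y)$ if there is $\sigma\in[\tau,2]$ such that
\begin{enumerate}
\item[(a)] $\delta(j^x)\le\kappa_i$ and $\kappa_i+\sigma\le\delta(j^y)$, and
\item[(b)] more than $\Delta$ departments of $U$ have marks in $[\kappa_i-\sigma,\kappa_i+\sigma]$.
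\end{enumerate}

\medskip\noindent\emph{An index that is lost three times is bad.}
Suppose that $|F_i|\ge3$.
Write $c=c_i^*$, and let $j^z\in U$ be her placement in $C^z$ for $z\in F_i$.
For distinct $x,y\in F_i$, define
\[
a(x,y)=w^x(c)+t^x_{j^y}-v_{j^y}(c).
\]
Run $y$ loses her pair, so $j^y\notin\Lambda^x(c)$, and hence $\tau\le a(x,y)\le2$.
Choose the ordered pair $(x,y)$ that maximizes $a(x,y)$, and let $\sigma$ be the maximum.

Since $c$ is hired in both seasons, Lemma~\ref{lem:fingerprint} gives
\begin{align*}
\delta(j^y)&=p^x_{j^y}-\bigl(v_{j^y}(c)-u^y_i\bigr)\ \ge\ t^x_{j^y}-v_{j^y}(c)+w^y(c)=\kappa_i+a(x,y),\\
\delta(j^x)&=\bigl(v_{j^x}(c)-u^x_i\bigr)-p^y_{j^x}\ \le\ v_{j^x}(c)-w^x(c)-t^y_{j^x}=\kappa_i-a(y,x).
\end{align*}
This proves (a).
Now take a third element $z\in F_i$.
The mark of $j^z$ satisfies
\[
t^x_{j^z}-t^y_{j^z}-\kappa_i=a(x,z)-a(y,z)\in[-\sigma,\sigma].
\]
Seasons $x$ and $y$ are both training seasons in run $z$, and that run loses $(c,j^z)$.
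By \eqref{eq:window}, condition (b) holds.

\medskip\noindent\emph{Few indices are bad.}
Fix $(x,y)$ and let $r=r(C^x,C^y)$.
Choose one witness $\sigma$ for each bad index.
Group the bad indices by the power of two $s$ with $s\le\sigma<2s$.
There are $O(\ell)$ groups, and we consider one of them.

By (a) and Lemma~\ref{lem:flux}, the intervals $(\kappa_i,\kappa_i+s)$ cover each point at most $r$ times.
If $\kappa_i$ is within $2s$ of a mark $\rho$, then its interval lies inside $[\rho-2s,\rho+3s]$.
Comparing lengths, each mark is within $2s$ of the centers of at most $5r$ indices in the group.
By (b), each of these centers is within $2s$ of the marks of more than $\Delta$ departments.
So the group has at most $5r|U|/\Delta$ members.
The expected number of bad indices for $(x,y)$ is therefore $O(\ell\sqrt{kH}\,|U|/\Delta)$.

\medskip
To finish, note that $F_i$ is empty unless $c_i^*\in A$.
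It has at most two elements unless $i$ is bad for one of the $R(R+1)$ ordered pairs, and it never has more than $R+1$.
Substituting in \eqref{eq:total} and dividing by $R+1$ gives
\[
f\le\frac{2nD(A)}{R+1}+R(R+1)\cdot O\left(\ell\sqrt{kH}\,\frac{|U|}{\Delta}\right)+\sqrt{kH}.
\]
The claim follows from $H=O(|U|\ell^2/L)$ and $|U|\ge\Delta$.
\end{proof}

\subsection{Iterating the refinement}

Suppose that $L$ is about $d/\sqrt k$, and that the departments are divided into sets of size $s$.
Ignoring $R$ and $\ell$, the second term of Proposition~\ref{prop:refine} sums to about $k\sqrt{sL}/\Delta$.
So one round takes the size from $s$ to roughly $\sqrt{sL}$.
The smaller sets have shorter summaries, which lets the next round go further.
In every round the prices are those of the entire season, and only the summaries are local.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After decreasing $\gamma$ by a factor of at most two, assume that $\gamma=2^{-T}$ for an integer $T\ge1$.
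Let $G=\lceil K T/\eps^2\rceil$, where $K$ is a sufficiently large absolute constant.
Put
\[
L=\left\lceil\frac{d^{1+\gamma}\ell^2}{\sqrt k}\right\rceil,\qquad R_m=G^{3^m},\qquad Q_m=\frac{R_m}{G},
\]
\[
s_m=2LR_m^2\bigl\lceil d^{2^{-m}}\bigr\rceil\quad(0\le m<T),\qquad s_T=2LR_T^2 .
\]

\medskip\noindent\emph{The algorithm.}
We build families $\mathcal U_0,\dots,\mathcal U_T$ of sets of departments, with repetitions allowed.
Each member $U$ has a set $A_U$ of active candidates.
The family $\mathcal U_0$ consists of the set of all departments, with the active set $A_0$ of Section~\ref{sec:filter}.

In round $m=0,\dots,T-1$, take $R_m$ new training seasons.
Apply \textsc{Refine} with these seasons and $\Delta=s_{m+1}/2$ to each $U\in\mathcal U_m$ with $|U|>s_{m+1}$.
Replace $U$ by all the resulting blocks, with their active sets.
Smaller sets are carried over unchanged.
At the end, each candidate is also interviewed by all departments of every $U\in\mathcal U_T$ in which she is active.

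One round multiplies the total size of the sets by at most $\binom{R_m}2$.
It multiplies the number of sets in which a candidate is active by at most $2\binom{R_m}2$.
Since $Q_0=1$ and $Q_{m+1}=R_m^2Q_m$, the following hold for every $m$:
\begin{itemize}
\item Each $U\in\mathcal U_m$ has $|U|\le s_m$, and $\sum_{U\in\mathcal U_m}|U|\le Q_md$.
\item Each candidate is active in at most $Q_m$ sets of $\mathcal U_m$, and in none if she is outside $A_0$.
\end{itemize}

\medskip\noindent\emph{Misses.}
A missed pair either has its candidate outside $A_0$, or is lost in some call to \textsc{Refine}.
The sets $U\in\mathcal U_m$ and $A_U$ are independent of the real season and of the seasons of round $m$.
We may therefore condition on them and apply Proposition~\ref{prop:refine}.
By Lemma~\ref{lem:filter}, the expected number of pairs lost in round $m$ is at most
\[
\frac{4Q_mk}{\eps R_m}+O\left(R_m^2\ell^2\,\frac{Q_md}{s_{m+1}}\sqrt{\frac{ks_m}{L}}\right).
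\]
The first term is $4k/(\eps G)$.
For the second, use
\[
\ell^2d\sqrt k\le kLd^{-\gamma},\qquad
\sqrt{s_m/L}\le2R_md^{2^{-m-1}},\qquad
s_{m+1}\ge2LR_m^6\,d^{2^{-m-1}-\gamma}.
\]
The last inequality also holds for $m=T-1$, because $\gamma=2^{-T}$.
So the second term is $O(kQ_m/R_m^3)=O(k/G)$.
For large $K$ the two terms sum to at most $\eps k/(2T)$.
Adding the $T$ rounds and the $\eps k/2$ misses of Lemma~\ref{lem:filter} gives $\eps k$.

\medskip\noindent\emph{Interviews.}
In expectation, at most $2k/\eps$ real candidates belong to $A_0$.
Each receives at most $Q_mR_m$ shortlists in round $m$, and at most $Q_Ts_T$ interviews at the end.
Round $m$ uses at most $Q_mR_md$ threshold vectors.
By \eqref{eq:ties}, the entries beyond the first $L$ of each shortlist add at most two expected interviews per vector.
The expected total is thus at most
\[
\frac{2k}{\eps}\Bigl(Q_Ts_T+L\sum_{m<T}Q_mR_m\Bigr)+2d\sum_{m<T}Q_mR_m
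=O\Bigl(\frac{R_T^3}{\eps}\,kL\Bigr),
\]
and $kL\le k+d^{1+\gamma}\sqrt k\,\ell^2$.

The algorithm uses $1+\sum_{m<T}R_m\le R_T$ seasons.
Since $3^T=\gamma^{-\log_23}$, we have $R_T^3/\eps=(2/\eps)^{O(1/\gamma^2)}$.
For fixed $\eps$ and $\gamma$ there are $O(d)$ calls to \textsc{Refine}, and each takes polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:structure}]
Let $\theta=k^{-\gamma}\min\{1,\sqrt k/d\}$.
Run the algorithm with $\gamma/2$ and any fixed $\eps$.
It schedules $o(k/\theta)$ interviews in expectation.
A list does not depend on the other real candidates, so an interview $(c,j)$ belongs to the optimum with probability $P(c,j)$.
Hence the optimal pairs with $P(c,j)<\theta$ consist of $o(k)$ interviews and at most $\eps k$ misses, in expectation.
Since $\eps$ is arbitrary, the claim follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The square root is necessary}

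\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each candidate has a quality $q$, uniform in $[0,1]$, and values $v_j=qj/d$.
This distribution is $d$-smooth.
The optimum hires the $k$ best candidates and fills the departments in order of quality.

Call a candidate a \emph{target} if she is among the first $\lfloor n/2\rfloor$ arrivals and $1-q\in[k/(4n),k/(2n)]$.
The expected number of targets is at least $k/12$.
By Markov's inequality, each is hired with probability at least $1/2$.
So, in expectation, at least $k/48$ interviews of targets must belong to the optimum.

Condition on the first $\lfloor n/2\rfloor$ arrivals and their lists.
The rank of a target is then a constant plus a binomial variable of variance at least $k/16$.
It takes any given value with probability $O(1/\sqrt k)$.
A department corresponds to $k/d$ ranks.
Thus each interview of a target belongs to the optimum with probability $O(\min\{1,\sqrt k/d\})$, and the bound follows.
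\end{proof}

\subsection{Training is necessary}\label{sec:notraining}

In this construction and the next, $n=k^7$ and most candidates fit no department.
We describe the others by their \emph{rates}, that is, their expected numbers per season.
The total rate is $O(k\log k)$.
For a parameter $\beta$, call the first $\lfloor\beta n\rfloor$ arrivals \emph{early} and the rest \emph{late}.

By the Poisson approximation to the binomial, the early and late candidates who fit some department are within total variation distance $O(k^2\log^2k/n)$ of two independent Poisson processes.
Their rates are scaled by $\beta$ and $1-\beta$.
The number of interviews of these candidates has second moment $O(k^4\log^2k)$.
By Cauchy--Schwarz, passing to the Poisson model changes each expected count below by $o(1)$, and it changes each probability by $o(1/k)$.
We therefore work in that model.

The idea of the next proof is to shift all ranks by an amount that the early arrivals do not reveal.

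\begin{proof}[Proof of Theorem~\ref{thm:notraining}]
Let $\beta=32\eps\le1/2$, $s=\lceil6\ln k/\ln(1/\beta)\rceil$ and $h=\lfloor k/(8s)\rfloor$.
There are $h$ \emph{private} departments, and the other $k-h$ form a \emph{line}.
A candidate of quality $q\in[0,2]$ has value $qj/(4k)$ for the $j$th department of the line.

\emph{Regular} candidates have rate $k/4$, have quality uniform in $[0,1]$, and fit only the line.
Private department $j$ has its own candidates, at a rate $\lambda_j\le s$.
They have quality uniform in $[1,2]$, and they also fit their own department, with an independent value uniform in $[3/4,1]$.
Every such distribution is $4k$-smooth.

Let $N_j$ be the number of candidates of private department $j$.
Values on the line are at most $1/2$, so the optimum fills this department whenever $N_j\ge1$.
The other $Z=\sum_j(N_j-1)_+$ private candidates take the top of the line.
The regular candidates follow in order of quality, and all are hired except with probability $e^{-\Omega(k)}$.

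\medskip\noindent\emph{Hiding the shift.}
Let $\pi_0$ and $\pi_1$ be the law $\mathrm{Bin}(s,1/2)$ conditioned on being even and odd, respectively.
Draw $\theta$ uniformly from $[0,1]$.
Then draw the $\lambda_j$ independently from $(1-\theta)\pi_0+\theta\pi_1$.
For every $\xi$,
\begin{equation}\label{eq:parity}
\Ex_{\lambda\sim\pi_0}\xi^\lambda-\Ex_{\lambda\sim\pi_1}\xi^\lambda=2\Bigl(\frac{1-\xi}2\Bigr)^s .
\end{equation}
The same identity holds for convolution powers.
So the laws of the early count of a private department under $\pi_0$ and $\pi_1$ differ by the signed measure $2\bigl((\mathrm{Poi}(0)-\mathrm{Poi}(\beta))/2\bigr)^{*s}$, whose $\ell_1$ norm is at most $2\beta^s$.
Consequently, $\theta$ and the early arrivals are within total variation distance $h\beta^s\le k^{-5}$ of being independent.

On the other hand, $\Ex[(N_j-1)_+\mid\lambda_j]=\lambda_j-1+e^{-\lambda_j}$, and $\pi_0,\pi_1$ have the same mean.
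By \eqref{eq:parity} with $\xi=1/e$, the function $\mu(\theta)=\Ex[Z\mid\theta]$ is affine, and its slope has absolute value $g\ge h4^{-s}$.
Also, $\mathrm{Var}(Z\mid\theta)\le h(s^2+s)\le ks$.

\medskip\noindent\emph{Counting interviews.}
A \emph{target} is an early regular candidate with $q\le1/2$.
There are $4\eps k$ targets in expectation.
The rank of a target on the line is $Z+Y$ plus a number determined by the early arrivals, where $Y$ counts the better late regular candidates.
Given the early arrivals, $\theta$ and $Z$, the variable $Y$ is Poisson with mean $(1-\beta)(1-q)k/4\in[k/16,k/4]$.

Call the target \emph{typical} if $Z$ is within $10\sqrt{ks}$ of $\mu(\theta)$ and $Y$ is within $10\sqrt{ks}$ of its mean.
By Chebyshev's inequality, the expected number of other targets is at most $4\eps k/50$.
So at least $2\eps k$ interviews of typical targets belong to the optimum, in expectation.

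Fix the early arrivals and one interview of a target.
Given $\theta$ and $Z$, the probability that she is typical and is placed in that department is $O(1/\sqrt k)$.
It is zero unless $\mu(\theta)$ lies in a fixed interval of length $40\sqrt{ks}$.
For an independent uniform $\theta$, this happens with probability at most $40\sqrt{ks}/g$.
Replacing $\theta$ by an independent copy in this last event changes the expected count by $o(1)$, again by Cauchy--Schwarz.

If $N$ is the expected number of interviews, we obtain $2\eps k\le O(\sqrt s/g)N+o(1)$.
Hence $N=\Omega(\eps k^24^{-s}s^{-3/2})$.
This exceeds $k^{2-\gamma}$ when $\eps$ is small and $k$ is large.
Some choice of the rates attains this average.
\end{proof}

\subsection{Misses are necessary}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $b$ be large, $g=(b+1)!$ and $\beta=1/\ln g$.
There are $g$ \emph{large} departments with $b$ openings each, and $g$ \emph{small} departments with one.
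Thus $d=2g$, $k=g(b+1)$ and $b\le\ln g$.
Each large department has its own candidates at rate $1$, and each small department has its own at rate $\ln g$.
The value of a candidate for her own department is uniform in $[1/2,1]$.
Candidates of large departments also fit all small departments, with values uniform in $[0,1/4]$.
All values are independent.

With probability $\Omega(1)$, one large department has $b+1$ candidates, all the others have at most $b$, and exactly one small department has no candidate of its own.
The optimum then places one of those $b+1$ candidates in that small department.
Her identity is independent of the arrival times.
So she is early, and the other $b$ are late, with probability $\beta(1-\beta)^b=\Omega(\beta)$.
Let $E$ be the event that all of this happens.
Then $\Pr[E]\ge2a/\log k$ for a suitable constant $a$.

Condition on the early arrivals and their lists.
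For a given interview to be the pair singled out by $E$, the candidate's own department must receive exactly $b$ late candidates, and the small department none.
This has probability at most $g^{-(1-\beta)}/b!=e(b+1)/g^2$.
The algorithm must catch that pair with probability $\Omega(1/\log k)$.
It therefore schedules $\Omega(g^2/(b\log k))=\Omega(kd/\log^3k)$ interviews in expectation.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:marton}]
Let $s=|U|\log_2(k+1)/L$, and let $J=(I,(\bar u_i)_{i\in I})$ be the discrete part of the summary.
It takes at most $(1+n(1+1/\tau))^s$ values, so its entropy $\mathcal H(J)$ is $O(s\ell)$.

Given $J=J_0$, the law of $C$ has relative entropy $\ln(1/\Pr[J=J_0])$ with respect to $D^n$.
Apply the chain rule, exposing first the coordinates in $I$ and then the others in increasing order.
For $i\notin I$, let $g_i$ be the density with respect to $D$ of $c_i$, given $\omega(C)$ and $c_1,\dots,c_{i-1}$.
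With $\psi(g)=g\ln g-g+1$, we get
\begin{equation}\label{eq:chain}
\Ex\sum_{i\notin I}\int\psi(g_i)\,dD\le\mathcal H(J).
\end{equation}

Given $C$, define $C^*$ using independent randomness for each index.
For $i\in I$, draw $c^*_i$ from $D$.
For $i\notin I$, set $c_i^*=c_i$ with probability $\min\{1,1/g_i(c_i)\}$.
Otherwise draw $c_i^*$ from the density proportional to $(1-g_i)_+$.

Given $\omega(C)$ and all earlier pairs $(c_{i'},c^*_{i'})$, the density of $c_i^*$ for $i\notin I$ is $\min\{g_i,1\}+(1-g_i)_+=1$.
So each $c_i^*$ has law $D$ and is independent of $\omega(C)$ and of the earlier pairs.
In particular, $C^*\sim D^n$ is independent of $\omega(C)$.
For $i\notin I$ we have
\[
\Pr[c_i\ne c_i^*\mid C]=\Bigl(1-\frac1{g_i(c_i)}\Bigr)_+,\qquad
\Pr[c_i\ne c_i^*\mid\omega(C),c_1,\dots,c_{i-1},C^*]=\bigl(1-g_i(c_i^*)\bigr)_+ .
\]
The second identity uses that the later coordinates of $C^*$ are independent of everything exposed up to index $i$.

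Given $\omega(C)$ and $c_1,\dots,c_{i-1}$, the mean squares of these two probabilities are
\[
\int_{g_i>1}\frac{(g_i-1)^2}{g_i}\,dD\qquad\text{and}\qquad\int_{g_i<1}(1-g_i)^2\,dD .
\]
Since $\psi(1)=\psi'(1)=0$ and $\psi''(g)=1/g$, we have $\psi(g)\ge(g-1)^2/(2\max\{1,g\})$.
So both integrals are at most $2\int\psi(g_i)\,dD$.
By Jensen's inequality, conditioning on $C^*$ alone can only decrease the second mean square.
Each index in $I$ contributes at most $1$.
By \eqref{eq:chain}, the lemma holds with $H=s+2\mathcal H(J)=O(|U|\ell^2/L)$.
\end{proof}

\end{document}
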